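\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\FR}{\mathrm{FR}}
\newcommand{\intr}{\mathrm{int}\,}
\newcommand{\ri}{\mathrm{ri}\,}

\begin{document}

\title{A Characterization of the Cones over which\\ Singular Conic Programs Admit Convergent Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study primal-dual pairs of conic linear programs that are both feasible but may have a nonzero duality gap. For semidefinite programs, Tsuchiya, Louren\c{c}o, Muramatsu and Okuno proved that regularization and infeasible interior-point algorithms converge to some number between the two optimal values. We determine the proper cones $K$ for which any method at all can do this on all feasible pairs over products of copies of $K$ and an orthant. A method may perform arbitrary operations on approximations of the data of any finite accuracy. Such a method exists if and only if the facial reduction cones of $K$, or those of $K^*$, are countable unions of closed sets. In that case regularization along one fixed sequence always finds the primal optimal value, or always finds the dual one. Thus one can converge into the gap only if one can converge to an end of it. The condition on $K$ also characterizes the existence of an exact dual of Ramana's type over a closed convex cone, and of an error bound for the optimal value with a residual function depending only on $K$.

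The condition fails for natural cones. No method converges into the gap over the cone of nonnegative solutions of an explicit linear recurrence of order four. Over a certain cone of polynomials nonnegative on the integer lattice, together with its dual, no Turing machine does so even when it is given exact rational data.

\medskip\noindent
{\bf keywords}: conic linear programs, singular problems, duality gaps, regularization, facial reduction, exact duals, infeasible interior-point algorithms
\end{abstract}

\section{Introduction}

When a conic linear program and its dual have interior feasible solutions, the theory looks the same for every cone. The two optimal values agree, they depend continuously on the data, and interior-point algorithms find them. Without interior feasible solutions the problem is called singular, and the primal optimal value $v(\bP)$ may exceed the dual optimal value $v(\bD)$.

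For singular semidefinite programs (SDPs) much survives. Ramana \cite{Ram} constructed a dual that is again an SDP and never has a gap. Sturm \cite{Sturm} proved an error bound whose form depends only on the size of the matrices. Tsuchiya, Louren\c{c}o, Muramatsu and Okuno \cite{TLMO} added an algorithmic result. They relax the dual and primal conic constraints by amounts $\varepsilon$ and $\eta$, and show that the common optimal value $v(\varepsilon,\eta)$ of the relaxed pair has a limit in $[v(\bD),v(\bP)]$ along every ray to the origin. They deduce that standard infeasible interior-point algorithms converge to such a limit. As they point out, any number in this interval is a valid bound, for example in branch-and-bound.

Of these three results, the last seems to ask the least. It does not prescribe which point of the interval is returned. Moreover, for every cone, weak duality already places all accumulation points of $v(\varepsilon,\eta)$ in the interval. Only convergence is at stake, and here \cite{TLMO} uses the Tarski--Seidenberg theorem. One might expect that a better schedule for $(\varepsilon,\eta)$, some averaging, or a different algorithm would make semialgebraicity unnecessary, and give a convergent method for conic programming in general.

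We show that this is impossible, and we identify the exact property of the cone that is needed. It concerns the facial reduction cones of Liu and Pataki \cite{LP}, which are convex but usually not closed. We call a proper cone $K$ \emph{certifiable} if its facial reduction cones are countable unions of closed sets. For programs over products of copies of $K$ and an orthant we prove the following. In items 1--3, a method reads real data to arbitrary finite accuracy and is otherwise unrestricted.

\begin{enumerate}
\item Some method converges to a number in $[v(\bD),v(\bP)]$ on all feasible pairs if and only if $K$ or $K^*$ is certifiable. In that case the regularization of \cite{TLMO}, along one fixed sequence of parameters, converges to an endpoint (Theorem~\ref{T1}).
\item $K$ is certifiable if and only if $v(\bP)$ can be found in the limit, if and only if there is an exact dual over a closed convex cone, if and only if one residual function gives an error bound for all finite optimal values (Theorem~\ref{T2}).
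\item For cones of nonnegative solutions of nondegenerate linear recurrences with simple roots, the answer can be read from the characteristic roots. It is negative for a recurrence of order four (Theorem~\ref{T3}).
\item The obstruction is not caused by inexact data. For a certain cone built from polynomials nonnegative on the integer lattice, it persists for Turing machines with exact rational input (Theorem~\ref{T4}).
\end{enumerate}

So for a self-dual cone the convergence theorem of \cite{TLMO} cannot hold unless qualitative forms of the results of Ramana and Sturm hold as well. The main device is a conic program that plays two feasibility problems against each other, one on the primal side and one on the dual side. It has no duality gap whenever exactly one of the two is feasible, and its value then tells which.

Section~\ref{S2} states the results and reviews earlier work. Section~\ref{S3} collects preliminaries and Section~\ref{S4} contains the proofs. Section~\ref{S5} treats infeasible interior-point algorithms, and Section~\ref{S6} gives examples.

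\section{Main Results}\label{S2}

\subsection{Setup and Terminology}\label{S21}

A cone $K$ in a Euclidean space is \emph{proper} if it is closed, convex and pointed and has nonempty interior. Its dual cone is $K^*$. A \emph{$K$-product} is a cone $\cK=K^p\times\R^q_+\subseteq\R^n$ with $p,q\ge0$. An \emph{instance over $K$} is a pair
\begin{align*}
\bP:&\quad \min\ c^Tx\quad\text{s.t. } Ax=b,\ x\in\cK,\\
\bD:&\quad \max\ b^Ty\quad\text{s.t. } c-A^Ty\in\cK^*,
\end{align*}
where $\cK$ is a $K$-product and $A\in\R^{m\times n}$ has linearly independent rows. We call $(p,q,m)$ the \emph{format} and $d=(A,b,c)$ the \emph{data}. The instance is a \emph{feasible pair} if both problems are feasible. Then $v(\bD)\le v(\bP)$ and both values are finite.

We also use programs with free variables, linear inequalities and dependent equations. They are put in the above form by writing each free variable as a difference and each equation as two inequalities, and giving each inequality its own slack variable. The rows are then independent, the new data are affine in the old, and neither optimal value changes.

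\paragraph{Regularization.}
Let $e_p\in\intr\cK$, $e_d\in\intr\cK^*$ and $\varepsilon,\eta>0$. Following \cite{TLMO}, let $\bP(\varepsilon,\eta)$ and $\bD(\varepsilon,\eta)$ be the pair with data
\[
(A,\ b+\eta Ae_p,\ c+\varepsilon e_d).
\]
The instance is \emph{asymptotically pd-feasible} if both regularized problems have interior feasible solutions for all $\varepsilon,\eta>0$. They then have a common finite optimal value $v(\varepsilon,\eta)$. Every feasible pair is asymptotically pd-feasible.

\paragraph{Methods.}
A \emph{presentation} of $d$ is a sequence $d^1,d^2,\dots$ of rational triples with $\|d^k-d\|<2^{-k}$. A \emph{method} consists, for each format, of an arbitrary function $\mathsf M$ from finite sequences of rational triples to $\R$. Its \emph{outputs} on a presentation are the numbers $\mathsf M(d^1,\dots,d^k)$, $k=1,2,\dots$. A method \emph{converges into the gap over $K$} if, for every presentation of every feasible pair over $K$, its outputs converge to a number in $[v(\bD),v(\bP)]$.

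The function $\mathsf M$ may depend on $K$ in any way and need not be computable. No rate or stopping rule is required, and the limit may depend on the presentation. An algorithm that chooses its working precision adaptively is a method, since it can repeat its last output while it waits for more digits. So is, in effect, any convergent sequence of continuous functions of the exact data (Lemma~\ref{Lcont}).

\paragraph{Facial reduction cones.}
A vector is \emph{lexicographically nonnegative} if it is zero or its first nonzero entry is positive. The facial reduction cone of order $\ell$ \cite{LP} is
\begin{align*}
\FR_\ell(K)&=\{(s_1,\dots,s_\ell)\mid s_i\in(K\cap s_1^\perp\cap\dots\cap s_{i-1}^\perp)^*,\ i=1,\dots,\ell\}\\
&=\{(s_1,\dots,s_\ell)\mid (s_1^Tx,\dots,s_\ell^Tx)\text{ is lexicographically nonnegative for all }x\in K\}.
\end{align*}
A set is $F_\sigma$ if it is a countable union of closed sets. We say that $K$ is \emph{certifiable} if $\FR_\ell(K)$ is $F_\sigma$ for every $\ell$.

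Finally, a \emph{modulus} is a continuous, concave, increasing function $\psi:[0,\infty)\to[0,\infty)$ with $\psi(0)=0$.

\subsection{Main Results}

Our first result is the characterization.

\begin{theorem}\label{T1}
For a proper cone $K$, the following statements are equivalent.
\begin{enumerate}
\item Some method converges into the gap over $K$.
\item At least one of $K$ and $K^*$ is certifiable.
\item There is a sequence of positive pairs $(\varepsilon_j,\eta_j)\to(0,0)$, depending only on $K$, with the following property. Either $v(\varepsilon_j,\eta_j)\to v(\bP)$ for all asymptotically pd-feasible instances over $K$ and all $e_p,e_d$, or $v(\varepsilon_j,\eta_j)\to v(\bD)$ for all of them.
\end{enumerate}
\end{theorem}

Here and in the next theorem, limits of $v$ may be $\pm\infty$. The second result explains the meaning of certifiability.

\begin{theorem}\label{T2}
For a proper cone $K$, the following statements about instances over $K$ are equivalent.
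\begin{enumerate}[\rm (a)]
\item $K$ is certifiable.
\item {\rm (Error bound.)} There is a modulus $\psi$, depending only on $K$, such that for every instance with $v(\bP)$ finite and every $R>0$ there is $\kappa\ge0$ with
\[
c^Tx\ \ge\ v(\bP)-\kappa\,\psi(\|Ax-b\|)\qquad\text{for all }x\in\cK,\ \|x\|\le R.
\]
\item {\rm (Regularization.)} There is a modulus $\psi$, depending only on $K$, such that for every asymptotically pd-feasible instance and all $e_p,e_d$,
\[
v(\varepsilon,\eta)\to v(\bP)\qquad\text{as }(\varepsilon,\eta)\to(0,0)\text{ with }\psi(\eta)/\varepsilon\to0.
\]
\item {\rm (Convergent method.)} Some method converges to $v(\bP)$ on every presentation of every feasible pair.
\item {\rm (Exact dual.)} For every format there is a conic linear maximization problem over a fixed closed convex cone, with data affine in $(A,b,c)$, whose optimal value equals $v(\bP)$ whenever $\bP$ is feasible and is then attained if finite.
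\end{enumerate}
\end{theorem}

The cones used in current solvers are certifiable, and so is every strictly convex cone, however irregular its boundary (Proposition~\ref{Pclasses}).

We turn to cones that are not. Let $\chi(z)=\sum_{i=0}^N\chi_iz^i$ be a real polynomial of degree $N$. Let $W\cong\R^N$ be the space of real sequences $(u_k)_{k\ge0}$ with $\sum_i\chi_iu_{k+i}=0$ for all $k$, and let
\[
K_\chi=\{u\in W\mid u_k\ge0\text{ for all }k\ge0\}.
\]
A program over $K_\chi$ is a linear program in which some outputs of a linear dynamical system must stay nonnegative at all times. Such constraints define the maximal output admissible sets of control theory \cite{GT}.

\begin{theorem}\label{T3}
Suppose that the roots of $\chi$ are simple and nonzero, that no quotient of two distinct roots is a root of unity, and that one of the roots of largest modulus is positive. Then $K_\chi$ is proper. Consider the condition
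\begin{quote}
{\rm (R)} for some positive root $\rho$ there are another root of modulus $\rho$ and a root of smaller modulus.
\end{quote}
If {\rm (R)} fails, $K_\chi$ is certifiable. If {\rm (R)} holds, neither $K_\chi$ nor $K_\chi^*$ is certifiable. Hence some method converges into the gap over $K_\chi$ if and only if {\rm (R)} fails.
\end{theorem}

For instance, the recurrence
\begin{equation}\label{rec}
10u_{k+4}-27u_{k+3}+33u_{k+2}-21u_{k+1}+5u_k=0
\end{equation}
has the roots $1$, $(3\pm4i)/5$ and $1/2$. The number $(3+4i)/5$ is not an algebraic integer, so it is not a root of unity. Thus Theorem~\ref{T3} applies and (R) holds. This four-dimensional cone has no convergent method, no exact dual as in (e) and no error bound as in (b).

Theorem~\ref{T3} concerns real data. The last main result concerns rational data given exactly. For even $\delta$, let $\cN_{\nu,\delta}$ be the cone of real polynomials in $\nu$ variables, of degree at most $\delta$, that are nonnegative on $\Z^\nu$. We identify a polynomial with its vector of coefficients. This cone is proper, with $(1+\|z\|^2)^{\delta/2}$ as an interior point.

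\begin{theorem}\label{T4}
There are $\nu$ and $\delta$ such that the following statements hold for feasible pairs with rational data over $K=\cN_{\nu,\delta}\times\cN_{\nu,\delta}^*$.
\begin{enumerate}
\item For rational $\varepsilon,\eta,e_p,e_d$, the value $v(\varepsilon,\eta)$ can be computed to any prescribed accuracy by a Turing machine.
\item No Turing machine, given the exact data, prints for every such pair a sequence of rationals converging to a number in $[v(\bD),v(\bP)]$.
\end{enumerate}
\end{theorem}

In Section~\ref{S5} we describe what regularization does when the conditions of Theorem~\ref{T1} fail. On one fixed instance its values swing between the two ends of the gap forever, along every ray with $\varepsilon,\eta>0$.

\subsection{Related Work}

The closest work is \cite{TLMO}, from which we take the regularization and the goal of converging into the gap. Its sequel \cite{TLMO2} shows that the directional limits fill the gap of a feasible SDP pair when both singularity degrees are one, and that they can be discontinuous otherwise. Both papers deal with the semidefinite cone. For general cones, Luo, Sturm and Zhang \cite{LSZ} analyze what the self-dual embedding reveals about singular problems. Ryu, Liu and Yin \cite{RLY} analyze Douglas--Rachford splitting on pathological problems with no duality gap. The algorithm of \cite{LMT} solves singular problems through an oracle that returns exact solutions of auxiliary problems, and so lies outside our model.

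Facial reduction is due to Borwein and Wolkowicz \cite{BW}. Pataki \cite{Pat} extended Ramana's dual to nice cones using tangent spaces of $K^*$. Liu and Pataki \cite{LP} introduced $\FR_\ell(K)$ and obtained from it an exact dual for every closed convex cone; this is Lemma~\ref{LFR} below. The constraint sets of these duals are in general not closed. Theorem~\ref{T2} determines when closedness can be achieved. Error bounds beyond SDP were developed for amenable cones \cite{Lou} and through facial residual functions \cite{LLP}. A residual function always exists if it may depend on the instance \cite{LL}. Statement (b) asks for one function for the whole cone. It concerns objective values, and is implied by a bound of the same form on the distance to the feasible set.

That limit processes are constrained by Baire category is a classical idea. It underlies Vinokurov's theory of regularizable maps \cite{Vin}, and the equivalence of (c) and (d) is in that spirit. Lemma~\ref{Ldense} is a case of Hausdorff's analysis of sets that are both $F_\sigma$ and $G_\delta$; see \cite{Kec}. Methods with approximate input and unrestricted operations are studied in the theory of the solvability complexity index \cite{Han,BHV}. The negative results of \cite{BHV} for linear and related programs concern minimizers with a prescribed error, whereas we ask only for convergence of values. The link between positivity of recurrences and Diophantine approximation is known from Ouaknine and Worrell \cite{OW}. The program in Section~\ref{S42} is a convex version of the comparison of witnesses used by Rosser and Kleene to build inseparable sets; see \cite{Soa}.

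\section{Preliminaries}\label{S3}

\subsection{The Regularized Optimal Value}

If $x$ is feasible for $\bP$, then $x+\eta e_p$ is feasible for $\bP(\varepsilon,\eta)$. If $y$ is feasible for $\bD$, it is feasible for $\bD(\varepsilon,\eta)$. These two facts give, respectively, the upper and the lower bound in
\begin{equation}\label{sand}
(b+\eta Ae_p)^Ty\ \le\ v(\varepsilon,\eta)\ \le\ (c+\varepsilon e_d)^T(x+\eta e_p).
\end{equation}

\begin{proposition}\label{Pbasic}
\begin{enumerate}
\item For an asymptotically pd-feasible instance, as $(\varepsilon,\eta)\to(0,0)$,
\[
v(\bD)\le\liminf v(\varepsilon,\eta)\le\limsup v(\varepsilon,\eta)\le v(\bP).
\]
\item On the feasible pairs of a fixed format, $v(\varepsilon,\eta)$ is jointly continuous in the data, in $\varepsilon,\eta>0$ and in $e_p,e_d$.
\end{enumerate}
\end{proposition}

\begin{proof}
Item 1 follows from \eqref{sand}. For item 2 it suffices to show that both optimal values are continuous at any data $(A,b,c)$ with interior feasible solutions on both sides. Choose nearly optimal interior feasible solutions $x$ and $y$. For nearby data $(\tilde A,\tilde b,\tilde c)$, the point $x+\tilde A^T(\tilde A\tilde A^T)^{-1}(\tilde b-\tilde Ax)$ is primal feasible and $y$ is dual feasible. Their objective values are close to the old ones and enclose both new optimal values.
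\end{proof}

\subsection{Facial Reduction and $F_\sigma$ Sets}

In this subsection the rows of $A$ may be dependent. The first lemma is known \cite{BW,LP}, and we include its short proof.

\begin{lemma}\label{LFR}
Let $\cK\subseteq\R^n$ be a closed convex cone and let $\bP$ be feasible. Then $v(\bP)$ is the optimal value of
\begin{equation}\label{exact}
\begin{aligned}
\max\ b^Ty_{n+1}\quad\text{s.t. }&\ b^Ty_1=\dots=b^Ty_n=0,\\
&\ (-A^Ty_1,\dots,-A^Ty_n,\ c-A^Ty_{n+1})\in\FR_{n+1}(\cK),
\end{aligned}
\end{equation}
and this value is attained if it is finite.
\end{lemma}

\begin{proof}
If $x$ is feasible for $\bP$ and $(y_i)$ for \eqref{exact}, the first $n$ vectors are orthogonal to $x$, so $c^Tx\ge b^Ty_{n+1}$.

Now let $v(\bP)$ be finite, $V=\{x\mid Ax=b\}$ and $F_0=\cK$. Suppose that $F_{i-1}$ is a closed convex cone containing the feasible set. If $V$ meets $\ri F_{i-1}$, put $y_i=0$. Otherwise \cite[Theorem~11.2]{Roc} gives $s$ and $\beta$ with $s^Tx=\beta$ on $V$ and $s^Tx>\beta$ on $\ri F_{i-1}$. Since $F_{i-1}$ is a cone that meets $V$, we have $s\in F_{i-1}^*$ and $\beta=0$. Hence $s=-A^Ty_i$ with $b^Ty_i=0$. In both cases put $F_i=F_{i-1}\cap(A^Ty_i)^\perp$. In the second case the dimension drops, so $V$ meets $\ri F_n$. Strong duality over $F_n$ gives $y_{n+1}$ with $c-A^Ty_{n+1}\in F_n^*$ and $b^Ty_{n+1}=v(\bP)$.
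\end{proof}

In Euclidean spaces an $F_\sigma$ set is a countable union of compact sets. Therefore $F_\sigma$ sets are preserved by countable unions, finite intersections, finite products, and images and preimages under continuous maps. Semialgebraic sets are $F_\sigma$. Since sums of lexicographically nonnegative vectors are lexicographically nonnegative,
\[
\FR_\ell(K_1\times K_2)=\FR_\ell(K_1)\times\FR_\ell(K_2)
\]
up to the order of coordinates. So a product is certifiable exactly when its factors are. In particular, every $K$-product is certifiable if $K$ is.

For matrices $A$ with $m$ rows define
\begin{align*}
\Gamma_m(K)&=\{(A,c)\mid c^Tx\ge0\text{ for all }x\in K\text{ with }Ax=0\},\\
\cI_m(K)&=\{(A,b)\mid \text{the system }Ax=b,\ x\in K\text{ is infeasible}\}.
\end{align*}

\begin{lemma}\label{Lforms}
The following are equivalent: {\rm (i)} $K$ is certifiable; {\rm (ii)} every $\Gamma_m(K)$ is $F_\sigma$; {\rm (iii)} every $\cI_m(K)$ is $F_\sigma$.
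\end{lemma}

\begin{proof}
Assume (i). By Lemma~\ref{LFR} with $b=0$, we have $(A,c)\in\Gamma_m(K)$ exactly when \eqref{exact} is feasible. So $\Gamma_m(K)$ is a projection of an $F_\sigma$ set. The same holds for $K\times\R_+$. Since $(A,b)\in\cI_m(K)$ exactly when $([A,-b],(0,-1))\in\Gamma_m(K\times\R_+)$, we obtain (iii).

Next, (iii) implies (ii), because $(A,c)\in\Gamma_m(K)$ exactly when the system $Ax=0$, $c^Tx=-1$, $x\in K$ is infeasible. Finally, (ii) implies (i), because the $i$th condition defining $\FR_\ell(K)$ reads $([s_1,\dots,s_{i-1}]^T,s_i)\in\Gamma_{i-1}(K)$.
\end{proof}

\begin{lemma}\label{Ldense}
A proper cone $K$ fails to be certifiable if and only if there are a nonempty complete metric space $Z$ and a continuous family of systems $A(z)x=b(z)$, $x\in K$, indexed by $z\in Z$, such that the feasible and the infeasible systems both occur for a dense set of $z$.
\end{lemma}

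\begin{proof}
Suppose that $\cI=\cI_m(K)$ is not $F_\sigma$. Let $O^*$ be the union of all open sets $O$ for which $\cI\cap O$ is $F_\sigma$. Countably many of them cover $O^*$, so $\cI\cap O^*$ is $F_\sigma$. Hence the complement $Z$ of $O^*$ is a nonempty closed set. Let $O$ be an open set meeting $Z$. If $\cI\cap O\cap Z$ were empty or equal to $O\cap Z$, then
\[
\cI\cap O=(\cI\cap O^*\cap O)\cup(\cI\cap O\cap Z)
\]
would be $F_\sigma$. This would give $O\subseteq O^*$, a contradiction. So $\cI$ and its complement are both dense in $Z$.

Conversely, take a family as in the statement. The feasible systems form an $F_\sigma$ set, being a projection of a closed set. If the infeasible ones did too, $Z$ would be a countable union of closed sets with empty interior, contrary to Baire's theorem.
\end{proof}

\begin{proposition}\label{Pclasses}
A proper cone $K$ is certifiable in each of the following cases.
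\begin{enumerate}
\item $K$ is definable in an o-minimal expansion of the real field. This covers semialgebraic cones and, by \cite{Wil}, exponential and power cones.
\item $K$ is strictly convex, that is, all faces other than $\{0\}$ and $K$ are rays.
\end{enumerate}
\end{proposition}

\begin{proof}
In case 1, $\FR_\ell(K)$ is definable. It is therefore a finite union of cells, and cells are locally closed \cite[Chapter~3]{vdD}.

In case 2 we use induction on $\ell$, starting from $\FR_1(K)=K^*$. A tuple lies in $\FR_\ell(K)$ exactly when one of three conditions holds. The first is that $s_1=0$ and $(s_2,\dots,s_\ell)\in\FR_{\ell-1}(K)$. The second is that $s_1\in\intr K^*$. The third is that $s_1\in K^*\setminus\{0\}$ and $(s_2^Tx,\dots,s_\ell^Tx)$ is lexicographically nonnegative for some unit vector $x\in K\cap s_1^\perp$. Each condition defines an $F_\sigma$ set.
\end{proof}

\subsection{Two Lemmas on Methods}

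\begin{lemma}\label{Lcont}
Let $\mathcal D$ be a set of data of one format, and let continuous functions $f_j:\mathcal D\to\R$ converge pointwise to $f$. Then some method converges to $f(d)$ on every presentation of every $d\in\mathcal D$.
\end{lemma}

\begin{proof}
Given $d^1,\dots,d^k$, let $B_k=\{d\in\mathcal D\mid\|d-d^k\|<2^{-k}\}$. Let $j_k$ be the largest $j\le k$ such that $f_j$ varies by at most $1/j$ on $B_k$, and output the value of $f_{j_k}$ at some point of $B_k$. Output $0$ if $B_k$ is empty or there is no such $j$. On a presentation of $d$ we have $d\in B_k$, and by continuity each fixed $j$ qualifies for all large $k$. Thus $j_k\to\infty$, and the output is within $1/j_k$ of $f_{j_k}(d)$.
\end{proof}

\begin{lemma}\label{Ladv}
Let $Z$ be a nonempty complete metric space with dense subsets $Z_0$ and $Z_1$, and let $z\mapsto d(z)$ be a continuous family of data. Suppose that, for $i=0,1$, a method converges to $a_i\in\R$ on every presentation of $d(z)$ with $z\in Z_i$. Then, on some presentation of some $d(z)$, its outputs accumulate at both $a_0$ and $a_1$.
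\end{lemma}

\begin{proof}
We construct closed sets $Z=B_0\supseteq B_1\supseteq\cdots$ with nonempty interior, integers $0=k_0<k_1<\cdots$, and rational triples $d^k$, such that
\begin{equation}\label{pres}
\|d^k-d(z)\|<2^{-k}\qquad\text{for all }k\le k_j\text{ and }z\in B_j.
\end{equation}
At stage $j\ge1$ let $i=j\bmod2$ and pick $z_j\in Z_i\cap\intr B_{j-1}$. The triples chosen so far extend to a presentation of $d(z_j)$. Follow it up to an index $k_j>k_{j-1}$ at which the output is within $1/j$ of $a_i$. The finitely many strict inequalities in \eqref{pres} hold at $z_j$, and hence on a closed ball $B_j\subseteq B_{j-1}$ around $z_j$ of positive radius at most $1/j$.

By completeness the $B_j$ have a common point $z$. By \eqref{pres}, $(d^k)$ is a presentation of $d(z)$, and it has the required outputs.
\end{proof}

\section{Proof of the Main Results}\label{S4}

\subsection{Recovering the Primal Optimal Value}

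\noindent{\bf (Proof of Theorem~\ref{T2})}

\medskip\noindent{\bf (Step 1) (a) implies (b).}
There are countably many $K$-products $\cK$, and all the sets $\Gamma_m(\cK)$ are $F_\sigma$ by Lemma~\ref{Lforms}. Write each as a countable union of nonempty compact sets, and list all these compact sets as $E_1,E_2,\dots$. With $\cK$ the product belonging to $E_j$, put
\[
\omega_j(t)=\sup\{-c^Tx\mid (A,c)\in E_j,\ x\in\cK,\ \|x\|\le1,\ \|Ax\|\le t\}.
\]
This function is nonnegative, nondecreasing and bounded, say by $M_j$. Also $\omega_j(t)\to0$ as $t\downarrow0$. Otherwise compactness would give $(A,c)\in E_j$ and $x\in\cK$ with $Ax=0$ and $c^Tx<0$.

The sum $\omega=\sum_j2^{-j}\omega_j/(1+M_j)$ is at most $1$ and tends to $0$ at $0$. So for each $\gamma>0$ it lies below an affine function $\gamma+L_\gamma t$ with $L_\gamma\ge0$. The infimum of these affine functions, plus $t$, is a modulus $\psi\ge\omega$. Consequently, for each $(A,c)\in\Gamma_m(\cK)$ there is $\kappa$ with
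\begin{equation}\label{hom}
c^Tx\ge-\kappa\,\psi(\|Ax\|)\qquad(x\in\cK,\ \|x\|\le1).
\end{equation}

Let $\gamma=v(\bP)$ be finite. Then $c^Tx\ge0$ on $\cK\cap\ker A$, so
\begin{equation}\label{lift}
([A,-b],\ (c,-\gamma))\in\Gamma_m(\cK\times\R_+).
\end{equation}
Apply \eqref{hom} for this pair to the vector $(x,1)/\|(x,1)\|$. Since $1\le\|(x,1)\|\le1+\|x\|$ and $\psi$ is increasing,
\begin{equation}\label{glob}
c^Tx\ge\gamma-\kappa(1+\|x\|)\,\psi(\|Ax-b\|)\qquad(x\in\cK).
\end{equation}
This gives (b).

\medskip\noindent{\bf (Step 2) (b) implies (c).}
By Proposition~\ref{Pbasic} it suffices to prove $\liminf v(\varepsilon,\eta)\ge\gamma$ for each real $\gamma<v(\bP)$. As $\bD(\varepsilon,\eta)$ is feasible for all $\varepsilon>0$, we have $c^Tx\ge0$ on $\cK\cap\ker A$. Hence \eqref{lift} holds, and the homogeneous program with these data has optimal value $0$. Statement (b) for that program, with $R=1$, gives \eqref{glob} as before.

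Let $x$ be feasible for $\bP(\varepsilon,\eta)$. Then $\|Ax-b\|=\eta\|Ae_p\|$, and concavity gives $\psi(\|Ax-b\|)\le\max(1,\|Ae_p\|)\,\psi(\eta)$. Also $e_d^Tx\ge\mu\|x\|$ on $\cK$ for some $\mu>0$. Thus, with $\kappa'$ independent of $x,\varepsilon,\eta$,
\[
(c+\varepsilon e_d)^Tx\ \ge\ \gamma-\kappa'\psi(\eta)+\bigl(\mu\varepsilon-\kappa'\psi(\eta)\bigr)\|x\|.
\]
When $\psi(\eta)/\varepsilon$ is small the last term is nonnegative, and so $v(\varepsilon,\eta)\ge\gamma-\kappa'\psi(\eta)$.

\medskip\noindent{\bf (Step 3) (c) implies (d).}
Take $\varepsilon_j=1/j$ and $\eta_j\in(0,1/j)$ with $\psi(\eta_j)\le1/j^2$. Fix $e_p,e_d$ for each format. On feasible pairs, the functions $v(\varepsilon_j,\eta_j)$ are continuous in the data and converge to $v(\bP)$. Apply Lemma~\ref{Lcont}.

\medskip\noindent{\bf (Step 4) (a) implies (e).}
Write the convex cone $\FR_{n+1}(\cK)$ as a union of compact sets $C_j$. Choose $\lambda_j>0$ so that $\lambda_jC_j$ lies in the ball of radius $1/j$ around $0$. The set $\{0\}\cup\bigcup_j\lambda_jC_j$ is compact, and so is its convex hull $T$. Therefore
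\[
\mathcal C=\{(\lambda s,\lambda)\mid\lambda\ge0,\ s\in T\}
\]
is a closed convex cone. Deleting the last coordinate maps it onto $\FR_{n+1}(\cK)$. In \eqref{exact}, add a variable $\lambda$ and replace the last constraint by
\[
(-A^Ty_1,\dots,-A^Ty_n,\ c-A^Ty_{n+1},\ \lambda)\in\mathcal C.
\]
By Lemma~\ref{LFR} this is the required dual.

\medskip\noindent{\bf (Step 5) Each of (d) and (e) implies (a).}
With a system $Ax=b$, $x\in K$ associate the program
\[
\min\ -\tau\quad\text{s.t. }Ax=\tau b,\ \ \tau\le1,\ \ (x,\tau)\in K\times\R_+.
\]
It is a feasible pair: the origin is primal feasible, and the multipliers $0$ for the equations and $1$ for $\tau\le1$ are dual feasible. Its primal optimal value is $-1$ if the system is feasible and $0$ otherwise.

If $K$ is not certifiable, Lemmas~\ref{Ldense} and~\ref{Ladv} show that no method converges to this value for all systems. So (d) implies (a).

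If (e) holds, the system is infeasible exactly when the exact dual of this program has a feasible point with objective value at least $-1/2$. Thus $\cI_m(K)$ is a projection of a closed set, and (a) follows from Lemma~\ref{Lforms}. \qed

\medskip\noindent{\bf Remark.}
The last argument uses neither linearity nor convexity of the exact dual. If $K$ is not certifiable, $v(\bP)$ is not the supremum of any problem in finitely many variables whose constraints are closed, and whose objective is continuous, jointly in the variables and the data.

\subsection{A Program that Compares Two Systems}\label{S42}

The program in Step 5 is of no use for Theorem~\ref{T1}. If its dual optimal value is $-1$, a method may answer $-1$ whether or not the system is feasible. We need a family in which two different answers are forced, each on a dense set.

Let $K_1,K_2$ be proper cones, and fix $e\in\intr K_1^*$ and $e'\in\intr K_2$. Given two systems
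\[
\text{(I)}\quad Ax=b,\ x\in K_1,\qquad\qquad\text{(II)}\quad A'x'=b',\ x'\in K_2^*,
\]
consider the following program in $(x,\tau,w,\xi)$:
\begin{equation}\label{GP}
\begin{aligned}
\min\ \xi-\tau\quad\text{s.t. }&\ Ax=\tau b,\quad x\in K_1,\quad 0\le\tau\le1,\\
&\ \tau e'-A'^Tw\in K_2,\\
&\ \xi\ge1+e^Tx-b'^Tw,\quad\xi\ge0.
\end{aligned}
\end{equation}
With a slack variable in $K_2$ it is a program over $K_1\times K_2\times\R_+^q$, with data affine in $(A,b,A',b')$. Attach the multiplier $y$ to the equation, $x'$ to the constraint in $K_2$, $\tau'$ to the first inequality for $\xi$, and $\xi'$ to $\tau\le1$. The Lagrangian is
\[
\tau'-\xi'+(\tau'e-A^Ty)^Tx+(A'x'-\tau'b')^Tw+(1-\tau')\xi+(\xi'-1-e'^Tx'+b^Ty)\tau.
\]
So the dual is
\begin{equation}\label{GD}
\begin{aligned}
\max\ \tau'-\xi'\quad\text{s.t. }&\ A'x'=\tau'b',\quad x'\in K_2^*,\quad0\le\tau'\le1,\\
&\ \tau'e-A^Ty\in K_1^*,\\
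&\ \xi'\ge1+e'^Tx'-b^Ty,\quad\xi'\ge0.
\end{aligned}
\end{equation}

\begin{proposition}\label{Pgadget}
The programs \eqref{GP} and \eqref{GD} form a feasible pair with $-1\le v(\bD)\le v(\bP)\le1$. Moreover:
\begin{enumerate}
\item if {\rm (I)} is feasible and {\rm (II)} is infeasible, then $v(\bP)=v(\bD)=-1$;
\item if {\rm (I)} is infeasible and {\rm (II)} is feasible, then $v(\bP)=v(\bD)=1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Set $\xi=\xi'=1$ and all other variables to zero. This gives feasible solutions with objective values $1$ and $-1$.

For item 1, let $x$ solve (I). The problem $\sup\{b'^Tw\mid e'-A'^Tw\in K_2\}$ has the interior feasible solution $w=0$. If its value were finite, its dual would have a feasible solution, which would solve (II). So the value is $+\infty$, and there is $w$ with $e'-A'^Tw\in K_2$ and $b'^Tw\ge1+e^Tx$. Then $(x,\tau,w,\xi)=(x,1,w,0)$ is feasible for \eqref{GP} with objective value $-1$. Item 2 follows in the same way from \eqref{GD}, with the two systems exchanged.
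\end{proof}

\noindent{\bf (Proof of Theorem~\ref{T1})}

\medskip\noindent{\bf (Step 1) Item 1 implies item 2.}
Suppose that neither $K$ nor $K^*$ is certifiable, and take $K_1=K_2=K$. Lemma~\ref{Ldense} gives a family of systems (I) indexed by a space $Z'$ and a family of systems (II) indexed by a space $Z''$. In each, feasible and infeasible systems are both dense. For $z\in Z=Z'\times Z''$, let $d(z)$ be the data of \eqref{GP}.

The set $Z_0$ on which only (II) is feasible is a product of dense sets, so it is dense in $Z$. The same holds for the set $Z_1$ on which only (I) is feasible. By Proposition~\ref{Pgadget}, a method that converges into the gap must converge to $1$ on $Z_0$ and to $-1$ on $Z_1$. By Lemma~\ref{Ladv} it diverges on a presentation of some $d(z)$. Since every $d(z)$ is a feasible pair, no such method exists.

\medskip\noindent{\bf (Step 2) Item 2 implies item 3.}
If $K$ is certifiable, use Theorem~\ref{T2}(c) with the sequence in Step 3 of its proof.

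Suppose that $K^*$ is certifiable. Choose $x_0$ with $Ax_0=b$, and a matrix $B$ with independent rows whose kernel is the range of $A^T$. Consider the instance over $K^*$
\[
\bP^*:\quad\min\ x_0^Ts\quad\text{s.t. }Bs=Bc,\ s\in\cK^*.
\]
Regularize it with the roles of $e_p$ and $e_d$ exchanged, and call the resulting value $v^*$. The feasible set of $\bP^*(\eta,\varepsilon)$ is the set of slacks of $\bD(\varepsilon,\eta)$, and the slacks of its dual form the feasible set of $\bP(\varepsilon,\eta)$. So this instance is asymptotically pd-feasible, and
\[
v(\bD)=x_0^Tc-v(\bP^*),\qquad
v(\varepsilon,\eta)=(x_0+\eta e_p)^T(c+\varepsilon e_d)-v^*(\eta,\varepsilon).
\]
By Theorem~\ref{T2}(c) for $K^*$, we get $v(\varepsilon,\eta)\to v(\bD)$ as $(\varepsilon,\eta)\to(0,0)$ with $\psi(\varepsilon)/\eta\to0$.

\medskip\noindent{\bf (Step 3) Item 3 implies item 1.}
This follows from Proposition~\ref{Pbasic} and Lemma~\ref{Lcont}. \qed

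\medskip\noindent{\bf Remark.}
Suppose that $\lim_{t\downarrow0}v(t,t)$ exists for all feasible pairs over $K$, as \cite{TLMO} proves for SDP. By Proposition~\ref{Pbasic} and Lemma~\ref{Lcont}, item 1 of Theorem~\ref{T1} holds. If $K$ is self-dual, all statements of Theorem~\ref{T2} follow.

\subsection{Cones of Linear Recurrences}\label{S43}

\noindent{\bf (Proof of Theorem~\ref{T3})}

Write $K=K_\chi$, and let $\rho_0$ be the positive root of largest modulus. Each $u\in W$ has a unique expansion $u_k=\sum_\lambda a_\lambda(u)\lambda^k$ over the roots of $\chi$. Hence the functionals $g_k(u)=\rho_0^{-k}u_k$ are bounded uniformly in $k$. They all equal $1$ at the sequence $(\rho_0^k)$, which is therefore an interior point of $K$. The cone is clearly closed, convex and pointed, so it is proper. The closure $G$ of $\{g_k\}$ is compact and lies in a hyperplane not containing $0$. Thus the finite nonnegative combinations of elements of $G$ form a closed cone, and this cone is $K^*$.

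\medskip\noindent{\bf (Step 1) If (R) holds, neither cone is certifiable.}
Let $\rho$, $\rho e^{i\vartheta}$ and $\lambda$ be roots as in (R), with $0<|\lambda|<\rho$. By hypothesis $\vartheta/\pi$ is irrational. For $\phi\in\R/2\pi\Z$ define $u^\phi\in K\setminus\{0\}$ and $w\in W$ by
\[
u^\phi_k=\rho^k\bigl(1-\cos(k\vartheta-\phi)\bigr),\qquad w_k=\mathrm{Re}\,\lambda^k.
\]
No two consecutive terms of $w$ vanish. So the two sets $D_\pm=\{k\vartheta\mid\pm w_k>0\}$ and their translates by $-\vartheta$ cover the dense set $\{k\vartheta\mid k\ge0\}$. Hence one of $D_\pm$ is dense in a closed arc $J$ of positive length. Replacing $w$ by $-w$ if necessary, we assume that it is $D_-$.

First consider the system
\[
x\in K,\qquad x\in w+\R u^\phi.
\]
It has the form $\Pi_\phi x=\Pi_\phi w$, where the orthogonal projection $\Pi_\phi$ onto $(u^\phi)^\perp$ is continuous in $\phi$. If $\phi=k\vartheta\in D_-$, every point of the line has $k$th term $w_k<0$, so the system is infeasible. On the other hand, by the Borel--Cantelli lemma, almost every $\phi$ is within $(k+1)^{-2}$ of $k\vartheta$ for only finitely many $k$, and equals no $k\vartheta$. For such $\phi$ there is $\gamma>0$ with $u^\phi_k\ge\gamma\rho^k(k+1)^{-4}$ for all $k$. Since $|w_k|\le|\lambda|^k$, we get $w+Ru^\phi\in K$ for large $R$. Feasible and infeasible systems are thus both dense in $J$, and $K$ is not certifiable by Lemma~\ref{Ldense}.

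Next consider the system
\begin{equation}\label{dualsys}
g\in K^*,\qquad g(u^\phi)=0,\qquad g(w)=-1.
\end{equation}
Every element of $G$ is nonnegative at $u^\phi$. So \eqref{dualsys} is feasible exactly when some $g\in G$ has $g(u^\phi)=0$ and $g(w)<0$. Since $g_k(w)\to0$, such a $g$ must be one of the $g_k$. Hence \eqref{dualsys} is feasible exactly when $\phi\in D_-$. This set is countable and dense in $J$, so $K^*$ is not certifiable either.

\medskip\noindent{\bf (Step 2) If (R) fails, $K$ is certifiable.}
For $u\ne0$ let $r(u)$ be the largest modulus of a root $\lambda$ with $a_\lambda(u)\neq0$. If $u\in K\setminus\{0\}$, then $r=r(u)$ is itself a root and $a_r(u)>0$. Indeed, the sequence $r^{-k}u_k$ is bounded and nonnegative, and the averages of its squares tend to $\sum_{|\lambda|=r}|a_\lambda(u)|^2>0$. So its own averages have a positive limit. That limit is $a_r(u)$ if $r$ is a root and $0$ otherwise.

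Let $W_0$ be the subspace of sequences involving only the roots of smallest modulus, and let $K_0=K\cap W_0$. A sequence $u\in W_0$ lies in $K_0$ exactly when $\sum_\lambda a_\lambda(u)\zeta_\lambda\ge0$ for all $\zeta$ in the closure of $\{((\lambda/|\lambda|)^k)_\lambda\mid k\ge0\}$. This closure is a closed subgroup of a torus, and hence a real algebraic set. So $K_0$ is semialgebraic. It follows that the sets
\begin{align*}
U&=K_0\cup\{u\notin W_0\mid r(u)\text{ is a root and }a_{r(u)}(u)>0\},\\
U_j&=\{u\in U\mid u_0,\dots,u_j\ge0\}
\end{align*}
are semialgebraic, and they contain $K$.

We claim that if $Au=b$ has a solution in every $U_j$, it has one in $K$. Granting this, $\cI_m(K)$ is the union over $j$ of the semialgebraic sets $\{(A,b)\mid b\notin AU_j\}$, and Lemma~\ref{Lforms} completes the proof.

To prove the claim, let $C_j=\{(u,1)\mid u\in U_j,\ Au=b\}$. These nonempty sets decrease, so for all large $j$ they span one subspace $L$ of $\{(u,\tau)\mid Au=\tau b\}$. We consider only such $j$. If $L\subseteq W_0\times\R$, the solutions lie in $U\cap W_0=K_0$ and we are done.

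Otherwise let $\rho$ be the largest value of $r(u)$ on $L$. It is attained on $C_j$, which spans $L$. So $\rho$ is a positive root and is not of smallest modulus. Since (R) fails, it is the only root of modulus $\rho$. Consequently the functionals $h_k(u,\tau)=\rho^{-k}u_k$ converge on $L$ to $h_\infty(u,\tau)=a_\rho(u)$. The functional $h_\infty$ is nonzero on $L$ and nonnegative on $C_j$.

Let $H$ consist of those of $\tau,h_0,h_1,\dots,h_\infty$ that are nonzero on $L$, regarded as functionals on $L$. The set $H$ is compact and contains $\tau$. Suppose that a convex combination of finitely many elements of $H$, with positive weights, were zero. For large $j$ these elements are nonnegative on $C_j$. They would then vanish on $C_j$ and hence on $L$, which is impossible. So $0$ is not in the compact convex hull of $H$, and there is $(u,\tau)\in L$ at which all elements of $H$ are positive. Then $u/\tau\in K$ and $A(u/\tau)=b$.

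The last assertion of the theorem now follows from Theorem~\ref{T1}. \qed

\subsection{Exact Rational Data}

Let $\mathcal W_0,\mathcal W_1,\dots$ be the standard list of the recursively enumerable sets of natural numbers. Recall that $\Sigma^0_2$ is the class of sets that are recursively enumerable with an oracle for the halting problem. We use three classical facts.

\begin{enumerate}[(F1)]
\item There is an integer polynomial $p(a,z_1,\dots,z_\nu)$ with $\mathcal W_a=\{z_1\mid z\in\Z^\nu,\ p(a,z)=0\}$ for all $a\ge0$. This is the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Mat}.
\item For each $X\in\Sigma^0_2$ there is a computable function $\alpha$ such that $i\in X$ exactly when $\mathcal W_{\alpha(i)}$ is finite \cite[Chapter~IV]{Soa}.
\item There are disjoint $X,Y\in\Sigma^0_2$ such that no set decidable with an oracle for the halting problem contains $X$ and is disjoint from $Y$. This is the existence of recursively inseparable sets, relativized to that oracle \cite{Soa}.
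\end{enumerate}

\noindent{\bf (Proof of Theorem~\ref{T4})}

Take $\nu$ and $p$ from (F1), let $\delta=2\deg p+2$, and write $\cN=\cN_{\nu,\delta}$.

\medskip\noindent{\bf (Step 1) Proof of item 1.}
A polynomial $f$ is interior to $\cN$ exactly when $f\ge2\gamma(1+\|z\|^2)^{\delta/2}$ on $\Z^\nu$ for some $\gamma>0$. Its homogeneous part of degree $\delta$ is then at least $2\gamma\|z\|^\delta$ in all rational directions, and hence everywhere. So $f\in\intr\cN$ exactly when there are rationals $\gamma,R>0$ such that $f\ge\gamma(1+\|z\|^2)^{\delta/2}$ at all integer points of norm less than $R$ and all real points of norm at least $R$. For rational $f,\gamma,R$ this is decidable by Tarski's theorem.

A vector is interior to $\cN^*$ exactly when it is interior to a cone generated by finitely many evaluations at integer points. Thus the rational interior points of $\cN$ and of $\cN^*$ can be enumerated, and so can the rational interior feasible solutions of $\bP(\varepsilon,\eta)$ and $\bD(\varepsilon,\eta)$. These are dense in the two feasible sets. We enumerate until a primal and a dual objective value agree to the prescribed accuracy.

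\medskip\noindent{\bf (Step 2) Proof of item 2.}
Let $f_a(z)=z_1^2\,(p(a,z)^2-1)$. At an integer point it equals $-z_1^2$ if $p(a,z)=0$ and is nonnegative otherwise. So $f_a$ is bounded below on $\Z^\nu$ exactly when $\mathcal W_a$ is finite. Consider the linear system
\[
\mathcal S_a:\qquad f\in\cN,\qquad f-f_a\text{ is a constant polynomial}.
\]
It has integer data, and it is feasible exactly when $\mathcal W_a$ is finite.

Take $X,Y$ from (F3), with functions $\alpha,\beta$ as in (F2). Let $K_1=\cN$ and $K_2=\cN^*$, and let $e=e'$ be a rational interior point of $\cN^*$. Let $d_i$ be the data of \eqref{GP} with $\mathcal S_{\alpha(i)}$ as system (I) and $\mathcal S_{\beta(i)}$ as system (II). This is a rational feasible pair over $K$, computable from $i$. By Proposition~\ref{Pgadget}, both optimal values are $-1$ if $i\in X$ and $1$ if $i\in Y$.

Suppose that a machine as in item 2 prints $q_{i,1},q_{i,2},\dots$ on input $d_i$. This sequence converges for every $i$. With an oracle for the halting problem we can therefore find the first $k$ such that $|q_{i,l}-q_{i,k}|\le1/2$ for all $l\ge k$. Then $q_{i,k}\le-1/2$ if $i\in X$ and $q_{i,k}\ge1/2$ if $i\in Y$. The test $q_{i,k}<0$ contradicts (F3). \qed

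\section{Application to Infeasible Interior-point Algorithms}\label{S5}

In Lemma~\ref{Ladv} the bad instance depends on the method. For regularization, one instance serves for all directions $e_p,e_d$ and a wide range of schedules.

\begin{theorem}\label{T5}
Let $K$ be a proper cone such that neither $K$ nor $K^*$ is certifiable, for example the cone of \eqref{rec}. There are a feasible pair over $K$ with $v(\bD)=-1$ and $v(\bP)=1$, and numbers $r_j\in(0,1)$ tending to $0$, such that the following statements hold for all $e_p$ and $e_d$.
\begin{enumerate}
\item For all large $j$, we have $|v(\varepsilon,\eta)-(-1)^j|<1/j$ whenever $\varepsilon,\eta\in[r_j^{\,j},r_j]$. In particular, along every ray with $\varepsilon,\eta>0$, the lower limit of $v$ at the origin is $v(\bD)$ and the upper limit is $v(\bP)$.
\item Let $x^k$ and $y^k$ be feasible for $\bP(t_k,t_k)$ and $\bD(t_k,t_k)$, with dual slack $s^k$. Suppose that $t_k\downarrow0$, that $(x^k)^Ts^k\to0$, and that $t_{k+1}\ge t_k^C$ for some $C>1$ and all large $k$. Then each of the modified objective values
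\[
(c+t_ke_d)^Tx^k\qquad\text{and}\qquad(b+t_kAe_p)^Ty^k
\]
accumulates at both $v(\bD)$ and $v(\bP)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Use the family $d(z)$ and the dense sets $Z_0,Z_1$ from Step 1 of the proof of Theorem~\ref{T1}. Let $\mathcal E_1\subseteq\mathcal E_2\subseteq\cdots$ be compact sets with union $\intr\cK\times\intr\cK^*$, and put $B_0=Z$.

At stage $j$ pick $z_j\in Z_{j\bmod2}\cap\intr B_{j-1}$. Both optimal values of $d(z_j)$ equal $(-1)^j$. By \eqref{sand} there is $r_j\in(0,1/j)$ such that $|v(\varepsilon,\eta)-(-1)^j|<1/j$ at $z_j$ for all $\varepsilon,\eta\in(0,r_j]$ and $(e_p,e_d)\in\mathcal E_j$. By Proposition~\ref{Pbasic}, this inequality persists on the compact set $[r_j^{\,j},r_j]^2\times\mathcal E_j$ for all $z$ in a closed ball $B_j\subseteq B_{j-1}$ around $z_j$ of positive radius at most $1/j$.

The common point of the $B_j$ satisfies the inequality in item 1, and every ray meets the squares $[r_j^{\,j},r_j]^2$ for large $j$. Propositions~\ref{Pbasic} and~\ref{Pgadget} then give $v(\bD)=-1$, $v(\bP)=1$ and the rest of item 1.

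For item 2, the two modified objective values enclose $v(t_k,t_k)$ and differ by $(x^k)^Ts^k$. For large $j$, let $k$ be the first index with $t_k\le r_j$. Then $t_k\ge t_{k-1}^C>r_j^C\ge r_j^{\,j}$, and item 1 applies.
\end{proof}

Sequences that are feasible for $\bP(t_k,t_k)$ and $\bD(t_k,t_k)$ are what an infeasible interior-point algorithm produces when it takes equal primal and dual steps, with $e_p$ and $e_d$ determined by the initial point; see \cite[Section~5]{TLMO}. The condition on $t_k$ allows any finite order of convergence. For SDP the initial point selects a limit in the gap. On the instance of Theorem~\ref{T5}, no choice of $e_p$ and $e_d$ produces a limit.

\section{Examples}\label{S6}

The first example shows that rays cannot replace the sequence in Theorem~\ref{T1}. The second shows that the two alternatives in that theorem are different. The third shows that amenability does not imply certifiability.

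\medskip\noindent{\bf Example 1}

Let $K=\{x\in\R^3\mid x_0+2^{-k}x_1+4^{-k}x_2\ge0\text{ for all }k\ge0\}$. It is certifiable by Theorem~\ref{T3}. Its dual is generated by $(1,0,0)$ and the vectors $(1,2^{-k},4^{-k})$. Consider
\[
\min\ x_1\quad\text{s.t. }x_0=0,\ \ w-x_1=1,\ \ (x,w)\in K\times\R_+.
\]
Since $x_0=0$ forces $x_1\ge0$, we have $v(\bP)=0$. The dual maximizes $y_2$ subject to $(-y_1,1+y_2,0)\in K^*$ and $y_2\le0$, so $v(\bD)=-1$.

Take $e_p=(1,0,0,1)$ and $e_d=(3,\frac32,1,1)$, which are interior points. In $\bP(t,t)$ we have $x_0=t$ and $w=1+t+x_1$. Writing $x_1=-a$ and eliminating $x_2$ gives
\[
v(t,t)=t(1+4t)+\min_{a\le1+t}\Bigl\{-a\bigl(1+\tfrac52t\bigr)+\max_{k\ge0}\bigl(a\,2^kt-(2^kt)^2\bigr)\Bigr\}.
\]
For small $t$ let $\zeta$ be the number of the form $2^kt$ in $[\frac13,\frac23)$. Keeping only this $k$ gives a lower bound, which is least at $a=1+t$. Taking $a=1$ gives an upper bound, in which this $k$ attains the maximum. Hence
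\[
v(t,t)=-1+\zeta-\zeta^2+O(t).
\]
So $v(t,t)$ oscillates between $-7/9$ and $-3/4$. By Theorem~\ref{T2}, it suffices to reduce $\eta$ much faster than $\varepsilon$ to obtain the limit $0$.

\medskip\noindent{\bf Example 2}

Let $K=K_\chi$ with $\chi(z)=(z-2)(z-1)(5z^2-6z+5)$. Condition (R) fails, so $K$ is certifiable. Let $e^{i\vartheta}=(3+4i)/5$, $u^\phi_k=1-\cos(k\vartheta-\phi)$ and $w_k=-1$. Here $g_k(w)=-2^{-k}\to0$. As in Section~\ref{S43}, the system \eqref{dualsys} is feasible exactly when $\phi\in\{k\vartheta\mid k\ge0\}$. So $K^*$ is not certifiable.

Over $K$, one can therefore converge to $v(\bP)$ but not to $v(\bD)$, and over $K^*$ the reverse holds. Each cone admits a method that converges into the gap. Their product $K\times K^*$ admits none, because neither it nor its dual is certifiable.

\medskip\noindent{\bf Example 3}

A cone $K$ is \emph{amenable} if for each face $F$ there is $\kappa$ with $\mathrm{dist}(x,F)\le\kappa\,\mathrm{dist}(x,K)$ on the span of $F$. Amenable cones are nice \cite{Lou}.

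Let $p_1,p_2,\dots$ be distinct points dense in the boundary of the closed unit disk $\Delta\subset\R^2$. Let $Q$ be the convex hull of the compact set formed by $\Delta\times\{0\}$ and the points $(p_k,1/k)$. For $p\in\Delta$ put
\[
g(p)=\max\{z\mid(p,z)\in Q\}+1-\|p\|^2.
\]
This function is strictly concave and upper semicontinuous. On the unit circle it equals $1/k$ at $p_k$ and $0$ elsewhere. Let $K\subset\R^4$, with coordinates $(x_0,p,z)$, be the cone generated by $\{(1,p,z)\mid p\in\Delta,\ |z|\le g(p)\}$.

By strict concavity, the faces other than $\{0\}$ and $K$ are rays and the cones $F_k=\{p=x_0p_k,\ |z|\le x_0/k\}$. Only finitely many of the points $(p_j,1/j)$ are higher than $(p_k,1/k)$, and $1-\|p\|^2\le2(1-p_k^Tp)$. So for large $M_k$ the two linear inequalities
\[
\pm z\le x_0/k+M_k(x_0-p_k^Tp)
\]
hold on $K$, and they cut $F_k$ out of its span. Each ray is cut out of its span by $x_0\ge0$. By Hoffman's error bound for linear inequalities, $K$ is amenable.

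For a point $\bar p$ of the unit circle, the system $p=x_0\bar p$, $z=1$, $(x_0,p,z)\in K$ is feasible exactly when $\bar p$ is one of the $p_k$. By Lemma~\ref{Ldense}, $K$ is not certifiable. Thus the extended dual of \cite{Pat} for nice cones cannot in general be rewritten over a closed convex cone.

\section{Concluding Discussion}

We determined the cones for which the convergence found in \cite{TLMO} for SDP can be achieved by some method. Allowing an arbitrary limit in $[v(\bD),v(\bP)]$ gains nothing over asking for one fixed endpoint, and allowing an arbitrary method gains nothing over primal-dual regularization. The deciding property is that the facial reduction cones be countable unions of closed sets. The same property governs closed exact duals and error bounds for optimal values.

Two limitations should be noted. The modulus $\psi$ in Theorem~\ref{T2} comes from a compactness argument, so the positive results carry no complexity bound. The negative results concern convergence only, since by Proposition~\ref{Pbasic} regularization approaches the interval $[v(\bD),v(\bP)]$ over every cone. We do not know a characterization of the cones for which limits along rays always exist, which by Example 1 is a strictly stronger requirement. Nor do we know how small $\nu$ and $\delta$ can be in Theorem~\ref{T4}, or whether that theorem has an analogue for cones of linear recurrences.

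\end{document}
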